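# One-bit masking for adaptive subgroup selection in matched observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive procedures for subgroup selection control the false discovery rate (FDR) by hiding part of the data from the analyst. Under Rosenbaum's sensitivity model the usual ways of masking a p-value can be invalid, and existing remedies hold out matched sets. We ask when it is enough to hide one bit, the verdict of a given sensitivity test. The analyst then sees two complete treatment assignments for each subgroup, the real one and a decoy. We find the exact price of such a mask: the test is charged its size under hidden bias that may be dependent across matched sets. For matched pairs the price is zero for every monotone test, and a one-pass algorithm produces the decoy. With multiple controls the price can be exponentially large, but it vanishes at the Berry–Esseen rate for sum statistics. In the paired case, the resulting procedure can find one affected subgroup among exponentially many conservative nulls with no asymptotic multiplicity penalty.

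## 1 Introduction

### 1.1 How much must be hidden?

How much of an observational study can an analyst see and still report subgroups with a guaranteed error rate? Suppose college graduates have been matched to non-graduates, and the matched sets have been divided into subgroups by family background. The analyst wants to explore the data before deciding which subgroups to pursue. She also wants each finding to rest on a sensitivity analysis of the whole subgroup, such as Rosenbaum's (1987) bound for Wilcoxon's statistic. Both goals draw on the same treatment assignments.

Without unmeasured confounding, one hidden bit reconciles them. Lei and Fithian (2018) show the analyst the unordered pair $\{p,1-p\}$ and withhold only which member is the p-value. We study whether the same economy is possible under hidden bias.

### 1.2 Masking under unmeasured confounding

**Masking p-values.** Duan, Wasserman and Ramdas (2024) select subgroups using masked p-values. Validity requires null p-values that are mirror conservative or, for the masks of Chao and Fithian (2021), have a non-decreasing density. Gui, Small and Ren (2026), henceforth GSR, identify two obstacles under the sensitivity model. First, signed-rank p-values can violate both conditions. Second, null p-values often accumulate near one, where reflection makes them look like the strongest signals.

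**Holding out matched sets.** GSR therefore compute a binary statistic from a subset of the matched sets in each subgroup and reveal the signs of the others. This controls the FDR in finite samples. However, each sign is used either for exploration or for testing. If the test uses the whole subgroup, the analyst sees none of its signs.

**Masking with a decoy.** We fix a test and show the analyst two complete assignments. One is real if the test rejected, and the other is real if it did not. Every matched set can then serve both purposes. The difficulty is that the decoy must be generated without knowing the confounder and must be safe against all of them. Further related work, including the origins of our tools, is discussed in Appendix A.

### 1.3 Our contributions

1. For matched pairs, we construct a one-bit mask for every monotone test, every sample size and every $\Gamma$. Its FDR correction is the same as if all assignments were hidden, and no more information can be released at that correction (Theorem 1). The construction refines the paired mask of GSR and removes the first obstacle.
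2. For signed-score tests, we show that the decoy lies near the critical value whatever the data (Theorem 2). Conservative nulls therefore remain recognizable, which removes the second obstacle (Corollary 1).
3. For arbitrary set sizes, we characterize the masks that can be refined to one bit. They are exactly those that remain valid under dependent hidden bias (Theorem 3). This gives the optimal FDR correction for every test.
4. With two controls per set, the price can be positive, and even exponential, for monotone tests (Proposition 2). For sum statistics, we construct a mask whose excess size is of order $1/s$, where $s$ is the smallest null standard deviation of the statistic (Theorem 4).

## 2 Problem setup

Matched set $i$ contains $n_i\ge2$ units, exactly one of which is treated. As in GSR, we assume SUTVA and condition on the covariates, potential outcomes, unmeasured confounders and matched structure. Assignments are independent across sets. Within a set, the probabilities of being the treated unit differ by a factor of at most $\Gamma\ge1$.

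Let $\mathcal W$ collect the covariates and the sorted list of observed outcomes in each set. Let $X_i\in[n_i]$ be the rank of the treated outcome in increasing order, with ties broken by a fixed rule. The sets are partitioned into $K$ subgroups by any function of $\mathcal W$. A subgroup is *null* if treatment changes none of its outcomes.

We condition on $\mathcal W$ throughout. The $X_i$ remain independent, because each list depends only on the assignment in its own set. In a null set the list is constant, so the law of $X_i$ is unchanged. Thus, in a null subgroup with $m$ sets, the law of $X=(X_1,\dots,X_m)$ on $\Omega=\prod_i[n_i]$ belongs to
$$
\mathcal P_\Gamma=\Big\{\textstyle\bigotimes_{i=1}^m P_i:\ P_i(j)\le\Gamma P_i(k)\text{ for all }i,j,k\Big\}.
$$

**Masks.** A *mask* is a pair $(L,V)$ generated from $X$ and independent randomness. The sign $L\in\{\pm1\}$ is hidden. The variable $V$ takes finitely many values and is shown to the analyst. The *test* of the mask is $\phi(x)=\mathbb P(L=1\mid X=x)$. A *refinement* is a mask $(L,(V,V'))$ that appends further output $V'$. The following is the bounded skewness condition of GSR.

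**Definition 1.** For $\kappa>0$, a mask is *$\kappa$-bounded* under a class of laws if, whenever the law of $X$ is in that class,
$$
\mathbb P(L=1,V=v)\le\kappa\,\mathbb P(L=-1,V=v)\quad\text{for all }v. \tag{1}
$$
The class is $\mathcal P_\Gamma$ unless stated otherwise.

**The screening procedure.** Mask the subgroups independently and set $\mathcal O_0=\varnothing$. At step $r$, let $N_r^\pm$ count the subgroups outside $\mathcal O_r$ with sign $\pm1$, and compute
$$
\widehat{\mathrm{FDP}}(r)=\kappa\,\frac{1+N_r^-}{1\vee N_r^+}.
$$
If this is at most $\alpha$, stop and select the set $\hat{\mathcal S}$ of subgroups outside $\mathcal O_r$ with positive sign. Otherwise the analyst adds one subgroup to $\mathcal O_r$, using $\mathcal W$, all the $V$'s, and the signs in $\mathcal O_r$. If every subgroup is screened out, nothing is selected.

**Proposition 1** (GSR; see also Lei and Fithian, 2018). *If all masks are $\kappa$-bounded, the FDR of $\hat{\mathcal S}$ is at most $\alpha$.*

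Appendix B.1 recalls the argument. Condition (1) cannot be dropped. If it fails at a law $P$ and a value $v$, take many null subgroups with law $P$ and screen out those with $V\ne v$. The estimate then tends to a limit below one, and the FDR tends to one for every $\alpha$ above that limit.

**Inferential target.** We seek masks with small $\kappa$ that hide as little as possible.

**Definition 2.** A mask is a *one-bit mask* if $V$ determines two assignments $X^+,X^-\in\Omega$ such that $X=X^L$. The other assignment, $X^{-L}$, is the *decoy*.

All tests below are assumed to be neither identically zero nor identically one. Write
$$
a(\phi)=\max_{P\in\mathcal P_\Gamma}\mathbb E_P\phi
$$
for the size of $\phi$. Summing (1) over $v$ shows that every $\kappa$-bounded mask with test $\phi$ satisfies
$$
\kappa\ge\frac{a(\phi)}{1-a(\phi)}. \tag{2}
$$
A constant $V$, which hides everything, attains this bound. Our question is how close a one-bit mask can come to it.

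## 3 One-bit masks with matched pairs

Code $X_i=1$ if the treated unit in pair $i$ has the higher rank, and $X_i=0$ otherwise. A test is *increasing* if it is non-decreasing in each coordinate. Examples include the one-sided tests based on $\sum_iq_iX_i$ with $q_i\ge0$, and tests that reject when any of several such statistics is large.

### 3.1 Construction of the decoy

Let $\rho=\Gamma/(1+\Gamma)$ and $P^*=\mathrm{Bern}(\rho)^{\otimes m}$. For an increasing test $\phi$, put $a=\mathbb E_{P^*}\phi$ and
$$
P^+=\frac{\phi P^*}{a},\qquad P^-=\frac{(1-\phi)P^*}{1-a},\qquad
\pi_i^\pm(x_{<i})=P^\pm(X_i=1\mid X_{<i}=x_{<i}).
$$
Thus $P^+$ and $P^-$ are the least favorable law conditioned on rejection and on acceptance. The algorithm draws uniform variables that would have produced the real data under one of these laws. It then uses them to generate the decoy under the other.

> **Algorithm 1: one-bit mask for matched pairs**
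>
> 1. Relabel the pairs in a uniformly random order.
> 2. Draw $L=1$ with probability $\phi(X)$, and $L=-1$ otherwise. Set $X^L=X$.
> 3. For $i=1,\dots,m$:
>    - draw $U_i$ uniformly from $[0,\pi_i^L(X_{<i})]$ if $X_i=1$, and from $(\pi_i^L(X_{<i}),1]$ if $X_i=0$;
>    - set $X_i^{-L}=\mathbf 1\{U_i\le\pi_i^{-L}(X^{-L}_{<i})\}$.
> 4. Reveal $V=(X^+,X^-)$ together with the order.

For integer scores, the probabilities $\pi_i^\pm$ depend only on partial sums. They can be computed by backward convolution in $O(m\sum_iq_i)$ arithmetic operations, which is $O(m^3)$ for Wilcoxon's statistic.

### 3.2 Finite-sample validity and optimality

**Theorem 1.** *Let $\phi$ be increasing and $\kappa=a/(1-a)$.*

1. *Algorithm 1 gives a $\kappa$-bounded one-bit mask with test $\phi$.*
2. *No mask with test $\phi$ is $\kappa'$-bounded for any $\kappa'<\kappa$.*
3. *In every $\kappa$-bounded refinement of this mask, $V'$ is independent of $(X,L)$ given $V$, whatever the law of $X$.*

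The proof is in Appendix B.2. The idea is that the algorithm always produces $X^-\le X^+$ coordinatewise. Under $P^*$, the odds that $X^+$ is real are exactly $\kappa$. Every other null law has a non-increasing density with respect to $P^*$, so it can only lower those odds.

### 3.3 Power under conservative nulls

We next show that the masked data are informative. Fix $\Gamma\ge 1$, $a\in(0,1)$ and $c>0$, and consider
$$
S(x)=\sum_{i=1}^mq_i(x_i-\rho),\qquad 0\le q_i\le1,\qquad\sum_iq_i^2\ge cm. \tag{3}
$$
Wilcoxon's scores $q_i=i/m$ satisfy this with $c=1/3$. Let $\phi$ reject when $S>t$, and randomize when $S=t$, so that $\mathbb E_{P^*}\phi=a$.

**Theorem 2.** *For every $\varepsilon>0$, Algorithm 1 satisfies*
$$
\mathbb P\big(|S(X^{-L})-t|>\varepsilon m\ \big|\ X=x,\ L=\ell\big)\to0\qquad(m\to\infty),
$$
*uniformly over scores obeying (3) and over all possible $(x,\ell)$.*

The proof is in Appendix B.3. It follows that the visible quantity $S(X^+)+S(X^-)-t$ equals $S(X)+o_P(m)$, under any law of $X$. In particular, a subgroup far below the critical value is not disguised as one far above it.

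**Corollary 1.** *Suppose each subgroup has $m$ pairs and is masked as above with $a=\alpha/(1+\alpha)$. Screen in increasing order of $S(X^-)$. Assume that:*

- *the set $\mathcal H_1$ of non-null subgroups has a fixed positive cardinality;*
- *the actual bias in each null subgroup is at most a fixed $\Gamma_0<\Gamma$;*
- *$\log K\le c\delta^2m/3$, where $\delta=\rho-\Gamma_0/(1+\Gamma_0)$.*

*Then, as $m\to\infty$,*
$$
\mathbb P(\hat{\mathcal S}=\mathcal H_1)=\mathbb P(L_{\mathfrak g}=1\text{ for all }\mathfrak g\in\mathcal H_1)+o(1).
$$

The proof is in Appendix B.4. A single affected subgroup is therefore found with the limiting power of its own unadjusted sensitivity test at level $\alpha/(1+\alpha)$. The procedure does not use $\Gamma_0$, and its FDR guarantee needs none of the three assumptions.

### 3.4 Comparison with existing work

**Masked p-values.** Let $p(x)$ be a signed-rank sensitivity p-value and take $\phi=\mathbf 1\{p\le u\}$ for some $u<1$. Then $p(X^+)$ equals the real p-value when that is at most $u$, and is a decoy in $[0,u]$ otherwise. Theorem 1 gives $\kappa\le u/(1-u)$, the constant for an exactly uniform p-value. With $u=1/2$, screening is valid with $\kappa=1$ for every $\Gamma$. So the failure of validity found by GSR comes from reflecting the p-value, and a different decoy avoids it.

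**The mask of GSR.** Their paired test is an increasing function of $(X_i)_{i\in\mathcal Q}$ for a subset $\mathcal Q$, and they reveal $(X_i)_{i\notin\mathcal Q}$. For this test, Algorithm 1 has the same $L$ and the same $\kappa$. By (5) below, it also has $X_i^+=X_i^-=X_i$ outside $\mathcal Q$. It thus supports every screening order that their mask supports, and it additionally narrows the signs in $\mathcal Q$ to two candidates.

**A separation in power.** In Corollary 1, let $K\to\infty$, and suppose there is one non-null subgroup, with $S(X)/\mathrm{sd}_{P^*}(S)\Rightarrow\mathcal N(h,1)$. Write $\bar\Phi$ for the standard normal upper tail.

- Our limiting power is $\bar\Phi(\bar\Phi^{-1}(a)-h)$, which is near one for large $h$.
- The Benjamini–Hochberg procedure on the sensitivity p-values (Karmakar, Heller and Small, 2018) has limiting power zero. All null p-values exceed $\alpha$ with probability tending to one, so a discovery requires $p\le\alpha/K$.
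- Take GSR's simulation settings $\Gamma=3$, $|\mathcal Q|=4$ and $\alpha=0.1$. Then $\kappa=189/67$, so their screening step selects either nothing or at least 29 subgroups. At most one of these is non-null, so FDR control limits its power to $0.1\times29/28<0.11$. This bound does not cover their optional conditional calibration step.

**Remark 1.** The test must be chosen from $\mathcal W$ alone, and we do not claim that one test is best in all settings. The mask is randomized and is built for one value of $\Gamma$. A screening order may use only one mask of each subgroup.

## 4 One-bit masks with multiple controls

### 4.1 The exact price of a one-bit mask

Now let the $n_i$ be arbitrary, and let $d$ be the Hamming distance on $\Omega$. Define the *dependent sensitivity model*
$$
\mathcal D_\Gamma=\{P:\ P(x)\le\Gamma^{d(x,y)}P(y)\text{ for all }x,y\in\Omega\}.
$$
Equivalently, Rosenbaum's bound holds in each set conditionally on the assignments in all other sets of the subgroup. Its product laws are exactly $\mathcal P_\Gamma$. Put
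$$
\bar a(\phi)=\max_{P\in\mathcal D_\Gamma}\mathbb E_P\phi\ \ge\ a(\phi).
$$
Although we require validity only for independent assignments, this larger model determines what can be revealed.

**Theorem 3.** *For any mask and any $\kappa>0$, the following are equivalent.*

1. *The mask is $\kappa$-bounded under $\mathcal D_\Gamma$.*
2. *It has a one-bit refinement that is $\kappa$-bounded under $\mathcal P_\Gamma$.*
3. *It has a refinement that is $\kappa$-bounded under $\mathcal P_\Gamma$ and whose visible output determines $X$ on the event $\{L=1\}$.*

*In particular, a $\kappa$-bounded one-bit mask with test $\phi$ exists if and only if*
$$
\kappa\ge\frac{\bar a(\phi)}{1-\bar a(\phi)}. \tag{4}
$$

The proof is in Appendix B.5. To see why dependence appears, note that a candidate $X^+=x$ must be protected against the confounder that favors $x$ in every set. Different candidates face different confounders, but they all draw decoys from the same pool of negative outcomes. The mask is therefore constrained by pointwise maxima of scaled null laws. After normalization, these maxima are exactly $\mathcal D_\Gamma$.

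### 4.2 The price can be large

Comparing (2) and (4), a one-bit mask is free exactly when $\bar a=a$. Theorem 1 shows that this holds for increasing tests on pairs. It already fails for two sets with two controls each.

**Proposition 2.** *Let $\Gamma>1$.*

1. *For two sets of size three and $\phi=\mathbf 1\{X_1+X_2\ge5\}$,*
$$
\frac{a}{1-a}=\frac\Gamma2<\frac{3\Gamma^2}{5\Gamma+1}=\frac{\bar a}{1-\bar a}.
$$
2. *There is $c_\Gamma>0$ such that, for every even $m$, some increasing test on $m$ sets of size three has $a\le e^{-c_\Gamma m}$ and $\bar a\ge1-e^{-c_\Gamma m}$.*

The proof is in Appendix B.6. For the tests in part 2, hiding everything permits an exponentially small $\kappa$, whereas every one-bit mask needs an exponentially large one.

### 4.3 A nearly free mask for sum statistics

The usual statistics behave much better. Let
$$
T=\sum_iq_{iX_i},\qquad q_{ij}\in[0,1].
$$
Write $\mu(P)$ and $\sigma(P)$ for the mean and standard deviation of $T$, and assume $s=\min_{P\in\mathcal P_\Gamma}\sigma(P)>0$. Since $P_i(j)\ge1/(\Gamma n_i)$, the value $s^2$ is at least $1/\Gamma$ times the randomization variance of $T$. Thus $s$ is of order $\sqrt m$ for non-degenerate scores and fixed $\Gamma$.

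To mask the test $\mathbf 1\{T\ge t\}$, we reduce each set to a pair. The masked rank of GSR makes such a reduction by pairing opposite ranks. We use a random pairing, chosen so that the test nearly keeps its size conditionally on *every* realization of the pairing.

**Adjusted scores.** Let
$$
z=\min\Big\{s,\ \min_{P\in\mathcal P_\Gamma}\frac{t-\mu(P)}{\sigma(P)}\Big\},
$$
which is positive under the assumptions of Theorem 4. Let $P^\circ$ maximize $\mu+z\sigma$ over $\mathcal P_\Gamma$; this is a concave program in the marginals. Let $\mu_i$ and $v_i$ be the mean and variance of $q_{iX_i}$ under $P^\circ$. Define
$$
\lambda=\frac{z}{2\sigma(P^\circ)},\qquad
h_{ij}=(q_{ij}-\mu_i)+\lambda\{(q_{ij}-\mu_i)^2-v_i\}.
$$

**Random partners.** Independently in each set, proceed as follows. If $h_{iX_i}=0$, put $E_i=\{X_i\}$. Otherwise, among the ranks $j$ for which $h_{ij}$ has the opposite sign to $h_{iX_i}$, draw one with probability proportional to $|h_{ij}|$. Let $E_i$ be the unordered pair formed by it and $X_i$.

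**The decoy.** For $E_i=\{j,k\}$ with $h_{ij}>0>h_{ik}$, code $j$ as 1 and $k$ as 0, and set
$$
\rho_i=\frac{|h_{ik}|}{|h_{ik}|+h_{ij}}.
$$
Run Algorithm 1 on these pairs with the test $\mathbf 1\{T\ge t\}$ and with $P^E=\bigotimes_i\mathrm{Bern}(\rho_i)$ in place of $P^*$. Sets with $|E_i|=1$ stay fixed. Reveal $E=(E_i)$ and the output. If rejection is impossible given $E$, set $L=-1$ and $X^+=X^-=X$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose $\phi=\mathbf 1\{T\ge t\}$ has size $a\le1/4$, and $b=a+C/s<1$. Then the construction gives a one-bit mask with test $\phi$ that is $b/(1-b)$-bounded. Consequently, whenever $a\le1/4$,*
$$
a\le\bar a\le a+C/s.
$$

The proof is in Appendix B.7. The constant does not depend on $\Gamma$, the set sizes or the scores. We have not optimized it, and we do not claim that the rate is sharp. In practice it can be avoided by choosing a randomized critical value given $E$, so that the size under $P^E$ is a prescribed $a$. Lemma 1 below then gives exactly $\kappa=a/(1-a)$.

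## A Additional related work

**Decoys and composite nulls.** Hiding which of two objects is real is the principle behind knockoffs (Barber and Candès, 2015). Barber, Candès and Samworth (2020) bound the FDR when the two objects are only approximately exchangeable. Chakraborty, Lee and Katsevich (2026) show, in a Gaussian model with point nulls, that adding synthetic nulls is more powerful than sample splitting.

It is known that conservative nulls need not add to the multiplicity burden. Heller, Rosenbaum and Small (2009) exploit this with a pilot sample, and Gui, Engelman et al. (2026) choose the pilot size adaptively. Zhao, Small and Su (2019) use no pilot but assume uniformly conservative p-values. Corollary 1 obtains the same effect in an interactive procedure, with neither a pilot sample nor a shape assumption. To our knowledge, the existence and price of one-bit masks under the sensitivity model have not been studied.

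**Probabilistic tools.** The existence of an ordered coupling of $P^-$ and $P^+$ is classical (Harris, 1960; Strassen, 1965; Holley, 1974), and Algorithm 1 realizes it through the transformation of Rosenblatt (1952). What we add is its use as a mask and the analysis of the decoy. The proof of Theorem 3 is a multiplicative analogue of Kantorovich–Rubinstein duality, in the spirit of Strassen's dilation theorems.

For pairs, $\mathcal D_\Gamma$ is the class of strong Santha–Vazirani sources (Reingold, Vadhan and Wigderson, 2004). Differences between binary and larger alphabets also arise in randomness extraction (Beigi, Etesami and Gohari, 2017). The partner rule in Section 4.3 adapts the classical decomposition of a centered law into centered two-point laws; see Pinelis (2009). Optimizing a normal deviate over the confounder is standard in sensitivity analysis (Gastwirth, Krieger and Rosenbaum, 2000; Fogarty and Small, 2016).

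## B Technical proofs

We use two classical inequalities.

**Hoeffding's inequality** (Hoeffding, 1963). A sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/\sum_i l_i^2)$. The bound $\exp(-2u^2/k)$ also holds for the sum of $k$ draws without replacement from a population in an interval of length one.

**The non-uniform Berry–Esseen inequality** (Bikelis, 1966). There is an absolute constant $C_0\ge1$ such that, for independent centered $\xi_i$ with total variance $\sigma^2>0$,
$$
\Big|\mathbb P\Big(\sum_i\xi_i\ge u\sigma\Big)-\bar\Phi(u)\Big|\le\frac{C_0\sum_i\mathbb E|\xi_i|^3}{\sigma^3(1+|u|)^3}.
$$
If $|\xi_i|\le1$, the right side is at most $C_0/\{\sigma(1+|u|)\}$. We refer to this last bound as (BE).

### B.1 Proof of Proposition 1

Lemma 2 of Lei and Fithian (2018) states the following. Given a $\sigma$-field $\mathcal A$, let $b_{\mathfrak g}$ be independent Bernoulli variables with success probabilities at least $\theta>0$. Let $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ be index sets with $\mathcal C_0$ fixed. Suppose each $\mathcal C_{r+1}$ is determined by $\mathcal A$ and the history of $\mathcal C_r$, $(b_{\mathfrak g})_{\mathfrak g\notin\mathcal C_r}$ and $\sum_{\mathfrak g\in\mathcal C_r}b_{\mathfrak g}$. Then any finite stopping time $\tau$ for this filtration satisfies
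$$
\mathbb E\frac{1+|\mathcal C_\tau|}{1+\sum_{\mathfrak g\in\mathcal C_\tau}b_{\mathfrak g}}\le\frac1\theta.
$$

Let $\mathcal A$ be generated by all the $V$'s, the non-null signs and the analyst's randomness. Take $b_{\mathfrak g}=\mathbf 1\{L_{\mathfrak g}=-1\}$ for null $\mathfrak g$, and let $\mathcal C_r$ be the unscreened nulls. By (1), we may take $\theta=1/(1+\kappa)$.

If $M^\pm$ count the nulls of each sign that remain at stopping, the lemma gives $\mathbb E[M^+/(1+M^-)]\le\kappa$. The stopping rule gives $\mathrm{FDP}\le(\alpha/\kappa)M^+/(1+M^-)$. ∎

### B.2 Proof of Theorem 1

We allow unequal reference probabilities, as needed in Section 4.3.

**Lemma 1.** *Run Algorithm 1 with $P^*=\bigotimes_i\mathrm{Bern}(\rho_i)$, where $0<\rho_i<1$, and an increasing test with $a=\mathbb E_{P^*}\phi\in(0,1)$. Then (1) holds with $\kappa=a/(1-a)$ under every law $P$ for which $P/P^*$ is non-increasing. Under $P^*$ it holds with equality.*

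*Proof.* Condition on the order, which is independent of $X$. Define
$$
G(x_{<i})=\mathbb E_{P^*}[\phi\mid X_{<i}=x_{<i}],\qquad
\Delta(x_{<i})=G(x_{<i},1)-G(x_{<i},0).
$$
Since $\phi$ is increasing and $P^*$ is a product, $\Delta\ge0$. On prefixes of positive probability, Bayes' rule gives
$$
\pi_i^+=\rho_i+\rho_i(1-\rho_i)\frac{\Delta}{G},\qquad
\pi_i^-=\rho_i-\rho_i(1-\rho_i)\frac{\Delta}{1-G}. \tag{5}
$$
Hence $\pi_i^-(y_{<i})\le\rho_i\le\pi_i^+(x_{<i})$ for any two such prefixes.

For $U$ uniform on $[0,1]^m$, define $x^\pm(U)$ recursively by $x_i^\pm=\mathbf 1\{U_i\le\pi_i^\pm(x^\pm_{<i})\}$. Let $J$ be the law of $(x^+(U),x^-(U))$. Its marginals are $P^+$ and $P^-$, and $J(x,y)>0$ implies $y\le x$.

Given $X=x$ and $L=\ell$, the algorithm samples uniformly from the box $\{u:x^\ell(u)=x\}$. It therefore draws the decoy from the corresponding conditional law of $J$. Writing $f=P/P^*$, we obtain
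$$
\begin{aligned}
\mathbb P\{L=1,V=(x,y)\}&=P(x)\phi(x)\frac{J(x,y)}{P^+(x)}=a\,f(x)J(x,y),\\
\mathbb P\{L=-1,V=(x,y)\}&=P(y)\{1-\phi(y)\}\frac{J(x,y)}{P^-(y)}=(1-a)\,f(y)J(x,y).
\end{aligned}
$$
Both probabilities vanish off the support of $J$. On the support, $f(x)\le f(y)$, with equality if $P=P^*$. ∎

For $P\in\mathcal P_\Gamma$, changing $x_i$ from 0 to 1 multiplies $P$ by at most $\Gamma$ and multiplies $P^*$ by exactly $\Gamma$. So $P/P^*$ is non-increasing, and Lemma 1 proves part 1. Part 2 follows by summing (1) over $v$ under $P^*$.

For part 3, $X$ is a function of $(L,V)$, so the law of $V'$ given $(X,L,V)$ has the form $r_L(\cdot\mid V)$. Every possible value of $V$ has positive probability under $P^*$. Since (1) is an equality there, $\kappa$-boundedness of the refinement forces $r_+(v'\mid v)\le r_-(v'\mid v)$ for all $v'$. Both sides sum to one, so they are equal. ∎

### B.3 Proof of Theorem 2

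Constants below depend only on $(a,\rho,c)$ unless indicated. We use only $0<\rho<1$. Exchanging 0 with 1, $\rho$ with $1-\rho$, and $\phi$ with $1-\phi$ swaps the two signs, so it suffices to treat $\ell=-1$.

In that case $X^-=x$ and $S(x)\le t\le S(X^+)$. Since $P^*(S\ge t)\ge a$ and $P^*(S\le t)\ge1-a$, Chebyshev's inequality gives $|t|\le C_1\sqrt m$.

Index the pairs in their random order. Let $S_i(y)$ be the sum of the first $i$ terms of $S(y)$, and put
$$
B_i=S_i(x)-\frac imS(x),\qquad
N=\sum_{i=1}^m\mathbf 1\{X_i^+\ne x_i,\ S_{i-1}(X^+)>|t|\}.
$$
Thus $N$ counts the signs changed while the decoy is already above $|t|$.

**Step 1: $\mathbb EN=o(m)$.** Given the order and $U_{<i}$, a change at $i$ requires $x_i=0$, and then has probability $(\pi_i^+-\pi_i^-)/(1-\pi_i^-)$. By (5) and $\pi_i^-\le\rho$, this is at most
$$
\frac{\Delta(X^+_{<i})}{G(X^+_{<i})}+\frac{\Delta(x_{<i})}{1-G(x_{<i})}. \tag{6}
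$$

Fix $M>0$, put $k=m-i+1$, and consider the event
$$
\mathcal E_i=\Big\{\sum_{j\ge i}q_j^2\ge ck/2,\quad B_{i-1}\le M\sqrt k\Big\},
$$
which depends only on the order. The variable $-B_{i-1}$ is the centered sum of the last $k$ terms of $S(x)$, and all terms lie in $[-\rho,1-\rho]$. Hoeffding's inequality gives
$$
\mathbb P(\mathcal E_i^c)\le e^{-c^2k/2}+e^{-2M^2}.
$$

Let $R_i=\sum_{j\ge i}q_j(X_j^*-\rho)$ with $X^*\sim P^*$. On $\mathcal E_i$, its variance is at least $\rho(1-\rho)ck/2$. For $k$ exceeding a constant that depends on $M$, (BE) gives the following three bounds on $\mathcal E_i$.

- For every prefix, $\Delta\le\sup_uP^*(u\le R_{i+1}\le u+1)\le C_2/\sqrt k$.
- If $S_{i-1}(X^+)>|t|$, then $G(X^+_{<i})\ge P^*(R_i\ge0)\ge1/3$.
- Since $S(x)\le t$, we have $S_{i-1}(x)-t\le-kt/m+B_{i-1}\le(C_1+M)\sqrt k$. Hence $1-G(x_{<i})\ge P^*\{R_i<-(C_1+M)\sqrt k\}\ge\eta_M$ for a constant $\eta_M>0$.

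Substituting into (6), and enlarging the constant to cover small $k$, we get
$$
\mathbb EN\le\sum_{k=1}^m\Big(\frac{C_M}{\sqrt k}+e^{-c^2k/2}+e^{-2M^2}\Big).
$$
Divide by $m$, let $m\to\infty$, and then let $M\to\infty$. This proves the claim uniformly.

**Step 2: the last crossing.** Let $j\ge0$ be the last index with $S_j(X^+)\le|t|$. If $j=m$, then $S(X^+)\le|t|$. Otherwise $S_{j+1}(X^+)\le|t|+1$, and every change after $j+1$ is counted in $N$. Moreover,
$$
S(x)-S_{j+1}(x)=\Big(1-\frac{j+1}m\Big)S(x)-B_{j+1}\le|t|+\max_i|B_i|.
$$
In either case,
$$
t\le S(X^+)\le2|t|+1+\max_i|B_i|+N.
$$
Hoeffding's inequality and a union bound give $\max_i|B_i|=O_P(\sqrt{m\log m})$, uniformly. Together with Step 1, this proves the theorem. ∎

### B.4 Proof of Corollary 1

In a null subgroup, $\mathbb ES(X)\le-\delta\sum_iq_i$. Since $\sum_iq_i\ge\sum_iq_i^2\ge cm$, Hoeffding's inequality gives
$$
\mathbb P\{S(X)\ge-c\delta m/2\}\le\exp\Big\{-\frac{\delta^2(\sum_iq_i)^2}{2\sum_iq_i^2}\Big\}\le e^{-c\delta^2m/2}.
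$$
All critical values are $O(\sqrt m)$. By a union bound, with probability tending to one, every null subgroup has $L=-1$ and $S(X^-)=S(X)<-c\delta m/2$. By Theorem 2, with probability tending to one, every non-null subgroup with $L=1$ has $S(X^-)>-c\delta m/2$.

Suppose both events hold and all non-null signs are positive. Then every null precedes every non-null in the screening order. Since $\kappa=\alpha$, the estimate after removing all nulls is $\alpha/|\mathcal H_1|\le\alpha$. The procedure stops no later than this and selects exactly $\mathcal H_1$. Conversely, $\hat{\mathcal S}=\mathcal H_1$ requires all non-null signs to be positive. ∎

### B.5 Proof of Theorem 3

For any mask, write
$$
\phi_v(x)=\mathbb P(L=1,V=v\mid X=x),\qquad\psi_v(x)=\mathbb P(L=-1,V=v\mid X=x).
$$
Statement 2 implies statement 3 by definition.

**Step 1: statement 3 implies statement 1.** Let $v$ be a value of the refined output. By assumption, $\phi_v$ vanishes outside a single point $x$. The law proportional to $y\mapsto\Gamma^{-d(x,y)}$ is a product whose $i$th marginal is proportional to $\Gamma^{\mathbf 1\{y_i=x_i\}}$. It belongs to $\mathcal P_\Gamma$, so (1) gives
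$$
\phi_v(x)\le\kappa\sum_y\Gamma^{-d(x,y)}\psi_v(y).
$$
For $P\in\mathcal D_\Gamma$, multiply by $P(x)$ and use $P(x)\Gamma^{-d(x,y)}\le P(y)$. This gives $\mathbb E_P\phi_v\le\kappa\mathbb E_P\psi_v$. Summing over the appended output proves statement 1.

**Step 2: statement 1 yields a transport plan.** Fix a value $v$ of the original output. We claim that there is $w_v\ge0$ on $\Omega^2$ with
$$
\sum_yw_v(x,y)=\phi_v(x),\qquad\sum_x\Gamma^{d(x,y)}w_v(x,y)\le\kappa\psi_v(y). \tag{7}
$$
It suffices to solve the system with "$\ge$" in the first constraint, since rows can then be scaled down. If that system is infeasible, Farkas' lemma provides $f,g\ge0$ such that
$$
f(x)\le\Gamma^{d(x,y)}g(y)\ \text{ for all }x,y,\qquad\sum_xf(x)\phi_v(x)>\kappa\sum_yg(y)\psi_v(y).
$$
Define $\nu(y)=\max_x\Gamma^{-d(x,y)}f(x)$. Then $f\le\nu\le g$, and $\nu\ne0$. By the triangle inequality, $\nu(y)\le\Gamma^{d(y,y')}\nu(y')$. The normalization $P$ of $\nu$ therefore lies in $\mathcal D_\Gamma$ and satisfies $\mathbb E_P\phi_v>\kappa\mathbb E_P\psi_v$. This contradicts statement 1.

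**Step 3: the plan yields a one-bit refinement.** By (7), we can choose
$$
w'_v(x,y)\ge\Gamma^{d(x,y)}w_v(x,y)/\kappa\qquad\text{with}\qquad\sum_xw'_v(x,y)=\psi_v(y),
$$
for instance by placing the slack on $x=y$. Given $X=x$, output $L=1$ and $(v,x,y)$ with probability $w_v(x,y)$. Given $X=y$, output $L=-1$ and $(v,x,y)$ with probability $w'_v(x,y)$.

The marginal constraints show that this is a refinement. It is one-bit, with $X^+=x$ and $X^-=y$. Finally, for $P\in\mathcal P_\Gamma$,
$$
P(x)w_v(x,y)\le P(y)\Gamma^{d(x,y)}w_v(x,y)\le\kappa P(y)w'_v(x,y),
$$
which is (1). This proves statement 2.

To obtain (4), apply the equivalence to the mask with test $\phi$ and constant $V$. ∎

### B.6 Proof of Proposition 2

**Part 1.** The rejection region is $A=\{33,32,23\}$. With one marginal fixed, $P(A)$ has the form $\sum_jw_jc_j/\sum_jw_j$, where $c_1<c_2<c_3$ and $w\in[1,\Gamma]^3$. A maximizer gives weight $\Gamma$ to the $c_j$ above the optimal value and weight 1 to the rest. So each marginal may be taken proportional to $(1,1,\Gamma)$ or $(1,\Gamma,\Gamma)$.

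If at least one marginal is of the first type, then $P(A)=\Gamma/(\Gamma+2)$. Otherwise $P(A)=3\Gamma^2/(2\Gamma+1)^2$. The latter is smaller, because $(2\Gamma+1)^2-3\Gamma(\Gamma+2)=(\Gamma-1)^2$. Thus $a/(1-a)=\Gamma/2$.

Every $P\in\mathcal D_\Gamma$ satisfies
$$
\begin{aligned}
\Gamma P_{13}&\ge\tfrac56P_{33}+\tfrac16P_{23},&\Gamma P_{21}&\ge P_{23},&\Gamma P_{22}&\ge\tfrac12(P_{23}+P_{32}),\\
\Gamma P_{31}&\ge\tfrac56P_{33}+\tfrac16P_{32},&\Gamma P_{12}&\ge P_{32},&\Gamma^2P_{11}&\ge\tfrac13P(A).
\end{aligned}
$$
Hence $P(A^c)\ge\{5/(3\Gamma)+1/(3\Gamma^2)\}P(A)$. Equality holds for the law with weight $\Gamma^2$ on each point of $A$, weight 1 on the point $11$, and weight $\Gamma$ elsewhere. This law lies in $\mathcal D_\Gamma$, which proves the formula for $\bar a$.

**Part 2.** Let $a_0<\bar a_0$ be the two sizes from part 1. Divide the sets into $m/2$ blocks of two. Reject when the fraction of blocks falling in $A$ is at least $(a_0+\bar a_0)/2$. This test is increasing.

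Under $\mathcal P_\Gamma$, the block indicators are independent with means at most $a_0$. The product of $m/2$ copies of the extremal law above lies in $\mathcal D_\Gamma$, and under it the means equal $\bar a_0$. Hoeffding's inequality gives both bounds with $c_\Gamma=(\bar a_0-a_0)^2/4$. ∎

### B.7 Proof of Theorem 4

Take $C=20C_0$. The condition $b<1$ implies $s>20C_0$.

**Step 1: the value of $z$.** Let $z_0=\min_P\{t-\mu(P)\}/\sigma(P)$. Applying (BE) at a minimizer gives
$$
\bar\Phi(z_0)\le a+C_0/s\le0.3<\bar\Phi(1/2).
$$
Hence $z=\min(s,z_0)\ge1/2$. Since $\bar\Phi(s)\le1/s$, we also have
$$
\bar\Phi(z)\le a+2C_0/s. \tag{8}
$$
Write $\mu_\circ=\mu(P^\circ)$ and $\sigma_\circ=\sigma(P^\circ)$. Then $t\ge\mu_\circ+z\sigma_\circ$ and $0<\lambda\le1/2$. The function $u\mapsto u+\lambda u^2$ is strictly increasing on $[-1,1]$. So, within each set, $h_{ij}$ is strictly increasing in $q_{ij}$.

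**Step 2: validity of the partners.** The admissible marginals of set $i$ form a convex set. For any such marginal $p$, the derivative of $\mu+z\sigma$ at $P^\circ$ in the direction $p-P_i^\circ$ is
$$
\sum_j\{p_j-P_i^\circ(j)\}\{(q_{ij}-\mu_i)+\lambda(q_{ij}-\mu_i)^2\}=\sum_jp_jh_{ij}.
$$
By optimality this is at most zero, with equality at $p=P_i^\circ$.

Let $H_i^+$ and $H_i^-$ be the sums of the positive and negative parts of the $h_{ij}$. Because $P_i^\circ$ has full support, they are either both zero or both positive. The partner rule is therefore well defined. Taking $p_j\propto\Gamma^{\mathbf 1\{h_{ij}>0\}}$ gives $\Gamma H_i^+\le H_i^-$.

Under $P\in\mathcal P_\Gamma$, the $X_i$ are independent given $E$. If $E_i=\{j,k\}$ with $h_{ij}>0>h_{ik}$, then
$$
\frac{\mathbb P(X_i=j\mid E)}{\mathbb P(X_i=k\mid E)}
=\frac{P_i(j)\,|h_{ik}|/H_i^-}{P_i(k)\,h_{ij}/H_i^+}
\le\frac{|h_{ik}|}{h_{ij}}=\frac{\rho_i}{1-\rho_i}.
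$$
Thus the conditional law of $X$ has a non-increasing density with respect to $P^E$. By Step 1, the test is increasing in the binary coding.

**Step 3: the conditional size.** Let $\mu_E$ and $\sigma_E^2$ be the mean and variance of $T$ under $P^E$. By the choice of $\rho_i$, each $h_{iX_i}$ has mean zero under $P^E$. A second moment about any point is at least the variance, so summing over $i$ gives
$$
0\ge\mu_E-\mu_\circ+\lambda(\sigma_E^2-\sigma_\circ^2).
$$
Combining this with $t\ge\mu_\circ+z\sigma_\circ$, we find that for every $E$,
$$
t-\mu_E\ge\frac z2\Big(\sigma_\circ+\frac{\sigma_E^2}{\sigma_\circ}\Big)\ge\max\{z\sigma_E,\ s/4\}. \tag{9}
$$

Put $a_E=P^E(T\ge t)$. If $\sigma_E=0$, then $a_E=0$ by (9). Otherwise apply (BE) with $u=(t-\mu_E)/\sigma_E\ge z$. Together with (8) and (9), it gives
$$
a_E\le\bar\Phi(z)+\frac{C_0}{t-\mu_E}\le a+\frac{6C_0}s\le b.
$$

**Step 4: conclusion.** If $a_E=0$, rejection is impossible given $E$, because $P^E$ has full support on $\prod_iE_i$. Then (1) holds trivially given $E$. Otherwise, Lemma 1 and Step 2 give (1) conditionally on $E$, with constant $a_E/(1-a_E)\le b/(1-b)$.

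Since $E$ is part of the visible output, the mask is $b/(1-b)$-bounded. Theorem 3 then gives $\bar a\le b$. This last inequality is trivial when $b\ge1$. ∎
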